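# The Computational Price of Monotonicity Constraints in Ordinal Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Bayes classifier is monotone, requiring a monotone model appears to cost nothing. We show that it can cost all of the accuracy, whatever the model class. Assuming subexponential hardness of learning parity with noise, we give a problem with independent uniform attributes and a monotone Bayes classifier, in which a polynomial-time classifier has negligible error, while every polynomial-size classifier that computes a monotone function has error $1/2-o(1)$. The architecture, the signs of the weights, the amount of data and the training time are unrestricted. The reason is that stochastic dominance can be reversed in the eyes of efficient algorithms: one can sample pairs of objects in which the lower object looks like a random member of the higher class, and the upper object looks like a random member of the lower class. We also show that no such theorem can be proved without separating complexity classes.

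## 1 Introduction

Correct domain knowledge is expected to help a learning algorithm, since it removes only hypotheses that are known to be wrong. Monotonicity is a standard example. An expert states that improving an attribute should never lower the class of an object, and the model is required to respect this statement.

Kotłowski and Słowiński [1] gave this practice a statistical basis. They expressed the constraints through stochastic dominance and characterized the loss functions for which the Bayes classifier is monotone. They also observed that monotonizing the training data improved the accuracy of several learners, and left its effect on the comprehensibility of classifiers for further research. We study a question underlying both issues: if the constraints are true and some small classifier is accurate, is some small *monotone* classifier accurate too?

As an example, consider a lender whose scoring model agrees with a monotone rule on all but a negligible fraction of applicants. A regulator asks for a model that is monotone on all applicants. The lender may use monotone trees [2], monotone networks [3], unconstrained networks verified after training [4], or any other program of reasonable size. Can the model always be repaired?

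We prove that it cannot, under a standard cryptographic assumption. We construct a balanced monotone function of $m$ independent fair bits that a polynomial-time classifier predicts with error at most $m^{-\log m}$. For a constant $c>0$, every monotone classifier of size at most $2^{(\log m)^{1+c}}$ has error at least $1/2-m^{-c}$. The violations are also easy to find. A single polynomial-time sampler, which never looks at the classifier, produces comparable pairs on which every small classifier with error $\varepsilon$ violates monotonicity with probability at least $1-2\varepsilon-o(1)$.

Most known lower bounds restrict the form of the model. Circuits without negations [5,6] and networks with positive weights [7] can be much larger than unrestricted ones. In these separations the hard function is itself monotone and efficiently computable, so it would satisfy our regulator. For approximation under the uniform distribution, Blais et al. [8] obtained a quadratic gap between DNF formulas with and without negations. Other lower bounds count the queries of black-box correctors [9,10], or concern the difficulty of learning a small monotone circuit [11]. They do not exclude the existence of a small monotone classifier. On the positive side, Lange and Vasilyan [12] learn a monotone classifier within $\varepsilon$ of the best one in time $2^{\tilde O(\sqrt m/\varepsilon)}$. To our knowledge, ours is the first lower bound for independent attributes that applies to all circuits computing a monotone function.

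The closest ideas come from adversarial robustness. Degwekar et al. [13] gave specially structured distributions for which robust classifiers exist but cannot be efficient. Goldwasser et al. [14] hid a sparse backdoor direction in a random feature model, and the score in Section 4 is in that spirit. Storing cryptographic data in a middle layer of the cube, and amplifying with a noise-sensitive monotone function, follow [11,15].

The paper is organized as follows. Section 2 states the problem and shows that monotonization is free when size is ignored. Section 3 hides a sparse parity. Section 4 uses it to hide inconsistencies in a small part of the object space. Section 5 spreads them over the whole space and proves the main theorem.

## 2 Problem Statement

Objects $x$ are uniformly distributed on $\{0,1\}^m$, and $x\preceq x'$ means that $x'$ is at least as large as $x$ on every attribute. A function $g$ is *monotone* if $x\preceq x'$ implies $g(x)\le g(x')$. Labels belong to $\{1,\dots,K\}$. As in [1], a distribution is *monotonically constrained* if $P(y\ge k\mid x)$ is monotone in $x$ for every $k$.

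The risk of $g$ is $R(g)=\mathbb E L(y,g(x))$. The loss $L$ is *V-shaped*: $L(y,y)=0$, and $L(y,k)$ does not decrease as $k$ moves away from $y$. For two classes we use the labels $0$ and $1$.

The *size* of a classifier is the least number of gates in a circuit computing it, with binary AND and OR gates and NOT gates. Every model with a description of polynomial length that can be evaluated in polynomial time has polynomial size. The word "monotone" always refers to the function computed, and never to the gates.

**Monotonization without a bound on size.** The *monotone losses* of [1] are those for which $L(y,k+1)-L(y,k)$ is non-increasing in $y$. The following consequence of the classical sorting argument [16,17] explains why we need a hardness assumption.

**Proposition 1.** *For every classifier $g$ there is a monotone classifier $g^\uparrow$ with $R(g^\uparrow)\le R(g)$ for every monotone loss and every monotonically constrained distribution with uniform objects. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the size of $g^\uparrow$ is polynomial in $m$ and the size of $g$.*

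*Proof.* For $j=1,\dots,m$ in turn, sort the two values of the current classifier on every pair $x\preceq x'$ that differs only in attribute $j$. Minimum and maximum preserve monotonicity in the earlier attributes, so the result is monotone.

A swap moves a label $k'$ from $x$ to $x'$ and a label $k<k'$ the other way. The function $L(y,k')-L(y,k)$ is non-increasing in $y$, so its conditional mean at $x'$ is at most that at $x$. Hence the risk does not increase.

Finally, $g^\uparrow(x)$ is computed from $x$ and a circuit for $g$ by a recursion of depth $m$, which uses polynomial space. □

**Parity with noise.** The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities. Two distributions are *within* $\varepsilon$ if their total variation distance is at most $\varepsilon$. A *sign* is a random variable with values $\pm1$. Logarithms have base 2.

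A list of *noisy parities* consists of pairs $(\xi_j,t_j)$. Here the $\xi_j$ and a secret $s$ are independent and uniform in $\mathbb F_2^\kappa$. Given these, the $t_j$ are independent signs with means $\delta_0(-1)^{\langle s,\xi_j\rangle}$.

**Assumption (subexponential LPN).** *There are constants $\delta_0\in(0,1)$ and $a\in(1/2,1)$ such that, for all large $\kappa$, circuits of size $2^{\kappa^a}$ have advantage at most $2^{-\kappa^a}$ between a list of at most $2^{\kappa^a}$ noisy parities and a uniform list.*

This form of the assumption is used, for example, in [18]. The best known attacks take time $2^{O(\kappa/\log\kappa)}$ [19]. Our reductions make random choices, which can be fixed and wired into the circuit without lowering its advantage.

We will twice use the leftover hash lemma [20], in the following form.

**Lemma 1.** *Let $Z_i$, $i\in I$, be functions of a random object $\omega$ that are pairwise independent and uniform in $\mathbb F_2^k$. Let $i$ be uniform in $I$ and independent of $\omega$. For every $z$, the law of $\omega$ given $Z_i=z$ is within $\sqrt{2^k/|I|}$ of the law of $\omega$.*

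*Proof.* The density of the first law with respect to the second is $2^k|I|^{-1}\sum_{i\in I}1_{Z_i=z}$. It has mean 1 and variance at most $2^k/|I|$. Apply the Cauchy–Schwarz inequality. □

## 3 Hiding a Sparse Parity

From now on $\lambda$ is a sufficiently large integer, and

$$n=2^\lambda,\qquad r=2\Big\lfloor\frac{\lambda}{2\log\lambda}\Big\rfloor,\qquad d=\lceil6\log\lambda\rceil,\qquad \eta=2^{-d},$$

$$\sigma=(2\eta^2)^{-r},\qquad J=\sigma^2.$$

Since $rd=O(\lambda)$, the integers $\sigma$ and $J$ are polynomial in $n$. Fix $\alpha$ with $1<\alpha<2a$ and put $S=2^{\lambda^\alpha}$. This exceeds every polynomial in $n$.

Define the *planted distribution* of a pair $(A,v)$ as follows. The matrix $A\in\{\pm1\}^{J\times n}$ is uniform, and $C$ is an independent uniform $r$-element subset of $\{1,\dots,n\}$. Given these, $v_1,\dots,v_J$ are independent signs with

$$\mathbb E[v_i\mid A,C]=\eta^r\prod_{j\in C}A_{ij}.\tag{1}$$

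The next proof replaces a uniform matrix by a noisy matrix of low rank, an idea from [21]. See [22] for related simulations of dependent noise.

**Lemma 2.** *Under the assumption, circuits of size $S^2$ have advantage at most $S^{-2}$ between the planted and the uniform distribution of $(A,v)$.*

*Proof.* Let $\kappa=\lfloor r\lambda/4\rfloor$. Then $\binom nr\ge n^{r/2}\ge2^{2\kappa}$ and $\kappa^a/\lambda^\alpha\to\infty$. Put $\delta_1=\delta_0/2$ and $\gamma=(\eta/\delta_1)^r$. For large $\lambda$ we have $\gamma\le(\delta_0/4)^r$.

We compare both distributions with an intermediate distribution $H$. Draw uniform $\xi_1,\dots,\xi_n\in\mathbb F_2^\kappa$ and a uniform $C$, and set $\xi_0=\sum_{j\in C}\xi_j$. For each row $i$, draw a fresh secret $s_i$ and write $\chi_j=(-1)^{\langle s_i,\xi_j\rangle}$. Then draw independent signs $A_{ij}$ with means $\delta_1\chi_j$, and $v_i$ with mean $\gamma\chi_0$.

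First we compare $H$ with the uniform distribution. The sums of the $\xi_j$ over distinct $r$-element sets are uniform and pairwise independent. By Lemma 1, making $\xi_0$ independent of the other vectors changes the distribution by at most $2^{-\kappa/2}$. After this change, each row is a list of $n+1$ noisy parities with additional independent noise.

Replace the rows by uniform ones, one at a time. In each step the other rows can be generated from the $\xi_j$ by a circuit of size polynomial in $n$. The total advantage is therefore at most $2^{-\kappa/2}+J2^{-\kappa^a}$.

Now we compare $H$ with the planted distribution. Fix $C$, and consider the following random map from $t\in\{\pm1\}^n$ to a row $(A_1,\dots,A_n,v)$. For $j\notin C$, draw $A_j$ independently with mean $t_j/2$. Draw the remaining entries with probabilities

$$2^{-r-1}\Big[\prod_{j\in C}\Big(1+\frac{A_jt_j}2\Big)+\gamma v\prod_{j\in C}\Big(\frac{t_j}{\delta_0}+\delta_1A_j\Big)\Big].\tag{2}$$

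These numbers sum to 1. They are non-negative, because the first product is at least $2^{-r}$ and the second term has absolute value at most $\gamma(2/\delta_0)^r\le2^{-r}$.

If the $t_j$ are independent with means $\delta_0\chi_j$, the average of (2) is

$$2^{-r-1}(1+\gamma v\chi_0)\prod_{j\in C}(1+\delta_1A_j\chi_j),$$

so the map produces a row of $H$. If $t$ is uniform, the average is $2^{-r-1}(1+\gamma\delta_1^r\,v\prod_{j\in C}A_j)$, so it produces a row obeying (1).

With its randomness fixed, the map has size polynomial in $n$, since $2^r\le n$. Another row-by-row replacement costs at most $J2^{-\kappa^a}$. Altogether the advantage is at most $2^{-\kappa/2}+2J2^{-\kappa^a}\le S^{-2}$. □

## 4 Hidden Inconsistencies

We now build a nearly monotone classifier. Its score adds a fixed reward for each "active" block of attributes to a random term $F$. On a typical object, deactivating a few blocks never raises $F$ enough to make up for the lost reward. On a planted object, deactivating the secret set $C$ does, and Lemma 2 prevents small circuits from noticing this.

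**Blocks.** Let $\Delta=dJ+n$, which is even. A *block* is a string of $\Delta^2$ bits, and its *weight* is its number of ones. A block is

- *high* if its weight exceeds $\Delta^2/2$;
- *active* if its weight equals $\Delta^2/2$;
- *waiting* if its weight equals $\Delta^2/2-\Delta$;
- *idle* otherwise.

For a uniform block, the probabilities $p_{\rm ac}$ and $p_{\rm wa}$ of being active and waiting are $\Theta(1/\Delta)$. The other two probabilities, $p_{\rm hi}$ and $p_{\rm id}$, are $\Theta(1)$.

We use $N=\lceil n/p_{\rm ac}\rceil$ blocks. They have the *upper type* if exactly $\lfloor Np_{\rm hi}\rfloor$ are high, $n$ are active and $\lfloor Np_{\rm wa}\rfloor$ are waiting. The *lower type* has $r$ fewer active blocks and $r$ more waiting ones.

A vector of four counts $k_i$ with means $e_i$ has multinomial probability at least $(N+1)^{-4}\exp(-\sum_i(k_i-e_i)^2/e_i)$. This is the usual bound from the method of types, with relative entropy bounded by the $\chi^2$ divergence. Here $e_i=\Omega(n)$ and $|k_i-e_i|=O(r)$, so each of the two types has probability at least $n^{-O(1)}$.

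**Keys.** A *key* consists of a vector $z\in\{\pm1\}^J$, a threshold $\theta\in\{-J,\dots,J\}$, and affine maps $h_1,\dots,h_N:\mathbb F_2^{\Delta^2}\to\mathbb F_2^{dJ}$.

Let $Q$ be the least even integer for which $\binom Q{Q/2}$ is at least the number of keys. Encode the keys by the lexicographically first strings of length $Q$ and weight $Q/2$, called *codewords*. Encoding and decoding take time polynomial in $n$. By the minimality of $Q$, a uniform string is a codeword with probability at least $1/(4Q+4)$.

**The classifiers.** An object is $x=(\zeta,u_1,\dots,u_N)$, where $\zeta\in\{0,1\}^Q$ and the $u_j$ are blocks. Let $B$ be the set of indices of its active blocks.

Suppose $\zeta$ is a codeword. Split $h_j(u_j)$ into $J$ groups of $d$ bits. Put $s_{ij}=-1$ if the $i$-th group consists of ones, and $s_{ij}=1$ otherwise. For $B'\subseteq B$ define

$$F(B')=\sum_{i=1}^Jz_i\prod_{j\in B'}s_{ij}.$$

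If $\zeta$ is not a codeword, put $F\equiv0$ and $\theta=0$. With the reward $w=\sigma/(4r)$, let

$$\operatorname{sc}(B')=F(B')+w(|B'|-n)-\theta.$$

Let $W$ be the weight of $\zeta$ plus the number of high blocks, and let $W_0=Q/2+\lfloor Np_{\rm hi}\rfloor$. We define two binary classifiers $\tau$ and $\varphi$:

1. If $W>W_0$, or if $W=W_0$ and $|B|>n$, both equal 1.
2. If $W<W_0$, or if $W=W_0$ and $|B|<n-r$, both equal 0.
3. Otherwise $\tau=1$ exactly when $\operatorname{sc}(B)>0$, and $\varphi=1$ exactly when $\operatorname{sc}(B')>0$ for some $B'\subseteq B$ with $|B'|\ge n-r$.

The classifier $\tau$ is computable in time polynomial in $n$.

We need one concentration bound. Let $D_1,\dots,D_J$ be independent, with values in $\{-2,0,2\}$ and $P(D_i\ne0)\le r\eta$. Their total variance is at most $4r\eta\sigma^2$, so Bernstein's inequality gives

$$P\Big(\Big|\sum_i(D_i-\mathbb ED_i)\Big|>w\Big)\le2\exp\Big(-\frac{w^2}{8r\eta\sigma^2+2w}\Big)\le2\exp\Big(-\frac1{144r^3\eta}\Big)\le2e^{-2\lambda^3}.\tag{3}$$

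**Lemma 3.** *The classifier $\varphi$ is monotone, and $P(\tau\ne\varphi)\le e^{-\lambda^3}$ on a uniform object.*

*Proof.* Let $x\preceq x'$. Since $W$ is monotone, it suffices to consider $W(x)=W(x')=W_0$. Then the two objects have the same $\zeta$ and the same set of high blocks. An active block of $x$ cannot gain a one without becoming high, so it is unchanged in $x'$. Thus $B(x)\subseteq B(x')$, and subsets of $B(x)$ have the same score in both objects. This gives $\varphi(x)\le\varphi(x')$.

If $\tau(x)\ne\varphi(x)$, then $\zeta$ is a codeword, $|B|\le n$, and $F(B\setminus C)-F(B)>w$ for some $C\subseteq B$ with $1\le|C|\le r$. Condition on the blocks and on $\zeta$ being a codeword. The key is then uniform. Hence the $s_{ij}$ are independent with $P(s_{ij}=-1)=\eta$, and $z$ is uniform and independent of them.

For fixed $C$, the difference $F(B\setminus C)-F(B)$ is therefore a sum as in (3), with mean zero. A union bound over at most $(n+1)^r\le e^{\lambda^2}$ sets finishes the proof. □

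**An inconsistent pair.** Call a distribution *regular* if its density with respect to the uniform distribution is bounded by a polynomial in $n$ and computable in time polynomial in $n$. Such a distribution can be sampled by rejection. We ignore the exponentially small errors caused by bounding a sampler's running time and using fair coins. They never affect the order between the sampled objects.

**Lemma 4.** *There are regular distributions $\nu_0,\nu_1$ and a random pair $U\preceq V$, samplable in time polynomial in $n$, such that:*

1. *$\tau=b$ on the support of $\nu_b$, for $b=0,1$;*
2. *under the assumption, circuits of size $S$ have advantage at most $S^{-2}$ between $V$ and $\nu_0$;*
3. *$U$ is within $S^{-2}$ of $\nu_1$.*

*Proof.* We first turn any pair $(A,v)$ into a random object $\Gamma(A,v)$. Draw the blocks uniformly subject to having the upper type. Identify the active blocks, in order of position, with the columns of $A$. Then choose the key as follows.

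- For $j\in B$ and each $i$, independently set $s_{ij}=-1$ with probability $\eta(1+A_{ij})$, and $s_{ij}=1$ otherwise.
- For $j\in B$, draw $a_j\in\mathbb F_2^{dJ}$ uniformly among the strings that produce the signs $s_{1j},\dots,s_{Jj}$. Draw $h_j$ uniformly subject to $h_j(u_j)=a_j$.
- For $j\notin B$, draw $h_j$ uniformly.
- Set $z_i=v_i\prod_{j\in B}s_{ij}$ and $\theta=\sum_iv_i$. Thus $\theta=F(B)$.

Let $\nu_0$ be the uniform distribution on objects that have the upper type, a codeword $\zeta$, and $\theta=F(B)$. These objects form an $n^{-O(1)}$ fraction of all objects, and this fraction is explicitly computable. So $\nu_0$ is regular. On its support $\operatorname{sc}(B)=0$, and hence $\tau=0$.

If $(A,v)$ is uniform, then the $a_j$ are independent and uniform, and so are all the $h_j$ and $z$. In that case $\Gamma(A,v)$ has law $\nu_0$. We define $V=\Gamma(A,v)$ for a planted pair $(A,v)$ with secret set $C$. With its randomness fixed, $\Gamma$ has polynomial size, so Lemma 2 gives statement 2.

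To obtain $U$ from $V$, change $\Delta$ uniformly chosen ones to zeros in each block of $C$. Then $U\preceq V$. By symmetry, the blocks of $U$ are uniform subject to having the lower type. Its active set is $B\setminus C$, and

$$F(B\setminus C)=\sum_iv'_i,\qquad\text{where}\quad v'_i=z_i\prod_{j\in B\setminus C}s_{ij}=v_i\prod_{j\in C}s_{ij}.$$

The pairs $(v_i,v'_i)$ are independent and identically distributed, and their law does not depend on $C$ or on the blocks. We have $\mathbb Ev_i=0$ and $P(v_i\ne v'_i)\le r\eta$. Also $\mathbb E[A_{ij}s_{ij}]=-2\eta$. Since $r$ is even, (1) gives

$$\mathbb Ev'_i=\eta^r(-2\eta)^r=1/\sigma.\tag{4}$$

Next we show that $U$ has almost forgotten the strings $a_j$ for $j\in C$. Condition on the blocks of $U$, on the positions of the blocks in $C$, on $v$, and on $(a_j)_{j\in C}$. This fixes $v'$. The maps $h_j$ remain independent, and those with $j\notin C$ are uniform.

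For $j\in C$, the corresponding block of $V$ is uniform among the $\binom{\Delta^2/2+\Delta}{\Delta}\ge2^\Delta$ active blocks above the block of $U$. A uniform affine map has uniform, pairwise independent values. By Lemma 1, $h_j$ is within $\sqrt{2^{dJ-\Delta}}=2^{-n/2}$ of uniform.

It follows that $U$ is within $r2^{-n/2}$ of the object generated as follows. Draw, independently, uniform blocks of the lower type, uniform maps $h_j$, and the pair $(v,v')$. Choose $z$ so that $z_i\prod_js_{ij}=v'_i$, the product being over the active blocks, and put $\theta=\sum_iv_i$.

Let $\nu_1$ be the law of this object conditioned on the event

$$E=\Big\{\sum_iv'_i-\theta\ge\sigma-w,\quad\sum_iv'_i\le\lambda\sigma\Big\}.$$

By (4), both $\sum_i(v'_i-v_i)$ and $\sum_iv'_i$ have mean $\sigma$. By (3) and Hoeffding's inequality, $E$ fails with probability at most $2e^{-2\lambda^3}+e^{-(\lambda-1)^2/2}$. Since $\alpha<2$, statement 3 follows. On $E$ the score is at least $\sigma-w-wr>0$, so $\tau=1$ on the support of $\nu_1$.

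It remains to check that $\nu_1$ is regular. Any value of $v'$ allowed by $E$ has probability

$$2^{-J}\prod_i(1+v'_i/\sigma)\le2^{-J}e^\lambda.$$

Hence $\nu_1$ is at most $2e^\lambda(2J+1)$ times the uniform distribution on objects with the lower type and a codeword. Its density is therefore polynomially bounded. The density is computable in polynomial time, because the probability of $(v',\theta)$ and the probability of $E$ are obtained by convolving $J$ explicit rational distributions. □

## 5 Reversal of Stochastic Dominance

For a monotone function $f$, Harris' inequality [23] implies that a uniform object with $f=1$ stochastically dominates a uniform object with $f=0$. Our main theorem says that, for small circuits, the opposite relation can hold as well.

**Theorem 1.** *Under the subexponential LPN assumption there is $c>0$ with the following property. For every large $m$ there are functions $f,T:\{0,1\}^m\to\{0,1\}$ and a random pair of objects $(X,X')$ such that:*

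1. *$f$ is monotone and $P(f=1)=1/2$;*
2. *$T$ is computable in polynomial time and $P(T\ne f)\le m^{-\log m}$;*
3. *$(X,X')$ is samplable in polynomial time, and $X\preceq X'$ always;*
4. *circuits of size $2^{(\log m)^{1+c}}$ have advantage at most $m^{-c}$ between $X$ and a uniform element of $f^{-1}(1)$, and also between $X'$ and a uniform element of $f^{-1}(0)$.*

*Proof.* We first make the classifiers of Section 4 balanced. Write $\bar x$ for the bitwise complement of $x$. Replace $\tau$ by

$$\operatorname{Maj}\big(\tau(x),\,1-\tau(\bar x^*),\,b\big),$$

a function of two objects $x,x^*$ and a bit $b$. Replace $\varphi$ in the same way. The map $(x,x^*,b)\mapsto(\bar x^*,\bar x,1-b)$ flips both new functions, so they are balanced. The new $\varphi$ is monotone, and $P(\tau\ne\varphi)\le2e^{-\lambda^3}$.

To $\nu_0$, $\nu_1$, $U$ and $V$ append a uniform $x^*$ and the bit $b=\tau(\bar x^*)$, computed with the old $\tau$. Use the same values for $U$ and $V$. The last two votes then cancel, so Lemma 4 remains true. Let $q_0,q_1$ be the densities of $\nu_0,\nu_1$, and let $D\ge2$ be a polynomial bound on both.

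Choose the least $t$ with $(3/4)^tD\le n^{-2}$. Then $G=3^t$ is polynomial in $n$. Take $G$ disjoint copies of the attributes. Let $T$ be the depth-$t$ recursive majority-of-three of the $G$ values of $\tau$, and let $f$ be the same function of the $G$ values of $\varphi$. Both are balanced, $f$ is monotone, and

$$P(T\ne f)\le2Ge^{-\lambda^3}.\tag{5}$$

Next we define a random restriction. Draw a uniform input. Independently, declare a copy with input $x$ to be *free* with probability $(q_0(x)+q_1(x))/(2D)$. A copy is thus free with probability $1/D$. Given that it is free, its value $b$ of $\tau$ is a fair bit and its input has law $\nu_b$.

Let $\omega$ record the set of free copies and the inputs of all the others. Given $\omega$, the function $T$ is a monotone function of the independent fair bits of the free copies. Put $M=\mathbb E[2T-1\mid\omega]$.

We claim that $\mathbb EM^2\le n^{-2}$. This expectation is the correlation between the values of $T$ on two independent completions of $\omega$. In each copy, the two values of $\tau$ are unbiased and have correlation $1-1/D$. Different copies are independent. One level of majority changes a correlation $\rho\in[0,1)$ into $\rho'=(3\rho+\rho^3)/4$, and

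$$\frac{\rho'}{1-\rho'}=\frac{\rho}{1-\rho}\cdot\frac{3+\rho^2}{4+\rho+\rho^2}\le\frac34\cdot\frac\rho{1-\rho}.$$

After $t$ levels the correlation is at most $(3/4)^tD$, which proves the claim.

We now construct the pair. Draw $\omega$. If $|M|=1$, let both $X$ and $X'$ be the zero vector. Otherwise draw assignments $b^1\succeq b^0$ to the free bits, where $b^1$ is uniform given $T=1$ and $b^0$ is uniform given $T=0$.

This can be done in polynomial time, starting at the root. The three children of a gate are independent bits with computable means. By Harris' inequality, their law given output 1 stochastically dominates their law given output 0. By Strassen's theorem [24] the two laws have an ordered coupling, which is found by a linear program of constant size. If a child receives the values $(1,0)$, we recurse into it. If it receives equal values, we draw one common assignment of its subtree conditioned on that value.

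Fill in $X$ and $X'$ copy by copy:

- in a copy that is not free, both take the input recorded in $\omega$;
- in a free copy where both assignments have the bit $b$, both take one common draw from $\nu_b$;
- in a free copy with the bits $(1,0)$, they take a fresh pair $(U,V)$.

Then $X\preceq X'$.

Consider the law of $X'$. Replace each occurrence of $V$ by an independent draw from $\nu_0$, one at a time. By Lemma 4, this changes the acceptance probability of a circuit of size $S$ by at most $GS^{-2}$.

After the replacement, for each $\omega$ with $|M|<1$, the object has the law of a uniform input conditioned on $\omega$ and on $T=0$. Conditioning a uniform input on $T=0$ multiplies the law of $\omega$ by $1-M$. So the object is within

$$\tfrac12\mathbb E|M|+P(|M|=1)\le\frac1{2n}+\frac1{n^2}$$

of a uniform element of $T^{-1}(0)$. Since $T$ and $f$ are balanced, that element is within $P(T\ne f)$ of a uniform element of $f^{-1}(0)$. By (5), the total advantage is at most $1/n$. The same argument, with $U$, $\nu_1$ and $1+M$, applies to $X$.

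Finally, the construction uses at most $2^{C_0\lambda}$ attributes for an absolute constant $C_0$. Given $m$, take $\lambda=\lfloor(\log m)/C_0\rfloor$ and add irrelevant uniform attributes, equal in $X$ and $X'$. Then (5) gives the error bound in statement 2. Statement 4 holds for any positive $c<\min(1/C_0,\alpha-1)$. □

**Accuracy forces violations.** In the corollaries we keep the assumption and the notation of Theorem 1.

**Corollary 1.** *Let $g$ be a binary classifier of size at most $2^{(\log m)^{1+c}}$ with $P(g\ne f)=\varepsilon$. Then*

$$P\big(g(X)=1,\ g(X')=0\big)\ge1-2\varepsilon-2m^{-c}.$$

*In particular, if $g$ is monotone, then $\varepsilon\ge1/2-m^{-c}$.*

*Proof.* By statement 4, $P(g(X)\ne1)\le P(g\ne1\mid f=1)+m^{-c}$ and $P(g(X')\ne0)\le P(g\ne0\mid f=0)+m^{-c}$. The two conditional probabilities sum to $2\varepsilon$. For a monotone $g$, the event in the corollary is empty. □

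Randomization does not help. If a randomized classifier of this size outputs 1 with a probability that is monotone in $x$, then $\mathbb Eg(X)\le\mathbb Eg(X')$, and the same bound on the error follows.

**Arbitrary ordinal losses.** No choice of loss function avoids the problem.

**Corollary 2.** *Fix $K\ge2$ and a V-shaped loss with values in $[0,1]$. There is a monotonically constrained distribution with uniform objects, and a monotone Bayes classifier of risk zero, such that a polynomial-time classifier has risk at most $m^{-\log m}$, while every monotone classifier $g$ of polynomial size satisfies, for large $m$,*

$$R(g)\ge\min_k\mathbb EL(y,k)-m^{-c}.$$

*That is, $g$ is essentially no better than a constant.*

*Proof.* Let $y=1+(K-1)f(x)$. The classifier $1+(K-1)T$ has the stated risk. Apply statement 4 to the tests that accept $x$ with probabilities $L(1,g(x))$ and $L(K,g(x))$. This gives

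$$R(g)\ge\tfrac12\,\mathbb E\big[L(1,g(X'))+L(K,g(X))\big]-m^{-c}.$$

Since $g(X)\le g(X')$ and $L(K,\cdot)$ is non-increasing, replacing $g(X)$ by $g(X')$ cannot increase the right-hand side. The expression in brackets is then at least $\min_k(L(1,k)+L(K,k))=2\min_k\mathbb EL(y,k)$. □

**Continuous attributes and label noise.** The experiments in [1] use uniform attributes on $[0,1]^m$, a monotone target and random label flips. Corollary 1 extends to that setting. Let $f$ read the leading binary digit of each attribute. Once all other digits are fixed, a monotone classifier becomes a monotone classifier of the leading digits, and its size does not grow. If labels are flipped with probability $p<1/2$, the risk of $g$ is $p+(1-2p)P(g\ne f)$. Thus $T$ has risk $p+o(1)$, while every monotone classifier of polynomial size has risk $1/2-o(1)$.

**Limits of the result.** The term $m^{-c}$ cannot be made negligible. A balanced function has total influence at least 1, so if it is monotone, some single attribute predicts it with error at most $1/2-1/(2m)$.

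The gap in size is quasi-polynomial. By enumerating the subsets in the definition of $\varphi$, our $f$ can be computed in time $m^{O(\log m/\log\log m)}$. We do not know whether an exponential gap is possible for independent attributes. The construction is also asymptotic and deliberately adversarial, so it does not conflict with the gains observed in [1].

## 6 Summary

We asked whether true monotonicity constraints can always be imposed on a classifier at a moderate cost. If size is ignored, they can be imposed with no increase in risk. Under the subexponential LPN assumption, they cannot be imposed within polynomial size, even for independent uniform attributes and noiseless labels. An almost perfect efficient classifier may exist while every efficient monotone classifier is essentially no better than a constant.

The obstruction is an efficiently samplable reversal of stochastic dominance. It applies to all model classes at once, so a general guarantee for monotone learning must use some further property of the target or of the model being repaired. It remains open whether the gap can be exponential, and whether one-way functions alone imply a superpolynomial gap.
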